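\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,left=2cm,right=2cm,top=2.5cm,bottom=2.5cm]{geometry}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fa}{\mathsf{a}}
\newcommand{\fs}{\mathsf{s}}
\newcommand{\fj}{\mathsf{j}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Gaussian stochastic gradient descent has the hitting times of its diffusion model, for every smooth loss and every target}
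\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The time that a noisy optimisation method needs to find a good region of a non-convex landscape is usually computed on a diffusion model. Such times can be exponentially long, far beyond the horizon on which the paths of the model follow those of the algorithm.

We prove that, for gradient descent with additive Gaussian noise, the model nevertheless gives the right answer. Let $\delta$ be the step size and $T$ the temperature. After an explicit change of variables, the stationary density of the algorithm and its stationary mean hitting time of any Borel set agree with those of the sampled Langevin diffusion, with relative error $\delta^{-o(1)}(\delta+\delta^2/T)$. The distributions of the hitting times agree to the same accuracy. The loss is any smooth function on a torus, with no hypothesis on its critical points, and the result extends to dissipative losses on $\bR^d$. The threshold $\delta\approx\sqrt T$ is optimal. In particular, the Eyring--Kramers formula for the spectral gap holds for the algorithm itself, with its exact prefactor.
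\end{abstract}

\section{Introduction}

Training a model amounts to minimising a loss $f$ of $d$ parameters. For a neural network this loss may have many wells and degenerate saddles, and its minimisers may fill sets of positive dimension. A standard idealisation of stochastic gradient descent (SGD) on such a landscape is the recursion
\begin{equation}\label{sgd}
X_{n+1}=X_n-\delta\nabla f(X_n)+\sigma\xi_{n+1},\qquad \sigma^2=2\delta T,
\end{equation}
where the $\xi_n$ are independent standard Gaussian vectors. We call $\delta$ the step size and $T$ the temperature. A gradient error of fixed variance $s^2$ corresponds to $T=s^2\delta/2$, which we call the \emph{SGD scaling}. When $T$ is chosen independently of $\delta$, \eqref{sgd} is the unadjusted Langevin algorithm. The cost of reaching a region $A$ is the hitting time
\[
\tau_A=\inf\{n\ge1: X_n\in A\}.
\]

\subsection{The problem of timing the search in a non-convex landscape}

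\subsubsection{Small targets and small steps.}
Galatolo and Chr\'etien \cite{GC} study \eqref{sgd} with fixed parameters and a shrinking ball $A$. They obtain an exponential law with mean $1/\mu(A)$, where $\mu$ is the stationary measure. Two questions remain. The chain is not reversible, so $\mu$ is not explicit. Moreover, for a target of fixed size the time may be governed by the barriers on the way, and not by $\mu(A)$.

Azizian, Iutzeler, Malick and Mertikopoulos \cite{AIMM1,AIMM2} treat fixed targets as $\delta\to0$, for much more general noise, under assumptions on the critical set. They determine $\log\mu(A)$ and $\log\bE\tau_A$ to leading order. This leaves a factor $e^{o(1/\delta)}$ undetermined, and the difference between a flat and a sharp minimum of equal depth lies within that factor.

\subsubsection{The diffusion model and its range of validity.}
Much more is known for the Langevin diffusion
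\begin{equation}\label{sde}
dY_t=-\nabla f(Y_t)\,dt+\sqrt{2T}\,dB_t ,
\end{equation}
which is reversible for the Gibbs measure $\nu=Z^{-1}e^{-f/T}dx$, where $Z=\int e^{-f/T}$. For Morse functions, its transition times and small eigenvalues are given by the Eyring--Kramers formula \cite{BEGK,BGK,HKN}. Degenerate saddles and singular wells are treated in \cite{AJV,WZ}, a reversible random walk in \cite{BHM}, and small targets for sampled diffusions in \cite{FGGV}.

The usual comparisons do not carry these results over to \eqref{sgd}. Weak approximation theorems \cite{LTE} concern bounded time intervals. The long-time bounds of \cite{RRT,VW} involve a Poincar\'e or logarithmic Sobolev constant. With several wells that constant is exponentially large in $1/T$, so these bounds need an exponentially small step and say nothing in the SGD scaling. The conductance method of \cite{ZLC} gives upper bounds on hitting times, but not their asymptotics.

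\subsection{Our approach: asymptotic reversibility.}

We show that \eqref{sgd} and \eqref{sde} have the same hitting times, for all targets at once, as soon as $\delta$ is slightly smaller than $\sqrt T$. This includes the SGD scaling, and it covers small targets and barrier crossings in one statement.

A known fact about finite Markov chains suggests why the barriers need not enter the error. If every transition probability changes by a relative amount $\epsilon$, then the stationary probabilities change by a relative amount of order at most $\epsilon$ times the number of states, however slowly the chain mixes \cite{OC}. We prove that a smooth landscape behaves as if it had only $\delta^{-o(1)}$ states. The states are Lipschitz images of log-concave measures, which we construct by Yomdin's method of polynomial approximation and reparametrisation \cite{Y,Gr}.

Several other tools are borrowed. We measure irreversibility by the Metropolis--Hastings ratio \cite{RT}, whose logarithm sums to the action functional of \cite{LS}. We use the transition paths of \cite{EV}, and the logarithmic Sobolev improvement of mixing bounds \cite{DS}. The passage from a sector condition to hitting times is standard \cite{GL}, as is the link between sector conditions and cycles \cite{Ma}. Correcting a numerical scheme by a change of variables is known as postprocessing \cite{Vi}.

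\section{Main Results}

We first work on a flat torus $\bT^d$ of any side length, and then pass to $\bR^d$ in Section \ref{sec:Rd}. Absolutely continuous measures are identified with their densities, and $|A|$ is the volume of $A$.

\subsection{Smooth losses on a torus and their hitting time distribution.}

\paragraph{Standing assumptions.}
\begin{description}
\item[(a) Smoothness.] The loss $f:\bT^d\to\bR$ is of class $C^\infty$.
\item[(b) Range of parameters.] A number $\kappa\in(0,1/2)$ is fixed, and $\delta^{2-2\kappa}\le T\le1$.
\end{description}

The chain \eqref{sgd} has a unique stationary law $\mu$, with a continuous positive density. We write $Pu(x)=\bE_xu(X_1)$ for its Koopman operator.

\begin{definition}
The diffusion is observed once per iteration, so its hitting times are
\[
\tau^Y_A=\inf\{n\ge1:Y_{n\delta}\in A\}.
\]
The change of variables, the corrected Gibbs density and the error term are
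\[
\psi(x)=x-\frac\delta4\nabla f(x),\qquad
m=\frac1Z\exp\Big(-\frac{f-\frac\delta4|\nabla f|^2}{T}\Big),\qquad
\eps=\delta^{-\kappa}\Big(\delta+\frac{\delta^2}{T}\Big).
\]
\end{definition}

Under (b) we have $\eps\le2\delta^\kappa$. In the SGD scaling, $\eps=O(\delta^{1-\kappa})$.

\begin{theorem}\label{thm:main}
Assume (a) and (b). There are $C,\delta_0>0$, depending only on $f$ and $\kappa$, such that the following holds for all $\delta\le\delta_0$, all $x\in\bT^d$ and all Borel sets $A$ with $|A|>0$:
\begin{gather}
\Big|\frac{\mu(x)}{m(x)}-1\Big|\le C\eps,\label{main1}\\
\Big|\frac{\bE_\mu\,\tau_A}{\bE_\nu\,\tau^Y_{\psi(A)}}-1\Big|\le C\eps,\label{main2}\\
\sup_{n\ge1}\big|\bP_\mu(\tau_A>n)-\bP_\nu(\tau^Y_{\psi(A)}>n)\big|\le C\eps\,\mu(A^c).\label{main3}
\end{gather}
\end{theorem}

By stationarity, $\bP_\mu(\tau_A>n\mid X_0\notin A)=\bP_\mu(\tau_A>n+1)/\mu(A^c)$. Thus \eqref{main3} also compares the laws of the exit time from any region, started from equilibrium in that region, even if the region is exponentially unlikely.

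The slow relaxation rates agree as well. Let $\lambda_1\le\lambda_2\le\cdots$ be the nonzero eigenvalues of $-T\Delta+\nabla f\cdot\nabla$. Let $\varrho_1,\varrho_2,\dots$ be the eigenvalues of $P$ other than $1$ with real part above $1/2$, listed with algebraic multiplicity by decreasing real part.

\begin{corollary}\label{cor:eig}
Under the hypotheses of Theorem \ref{thm:main}, if $\lambda_k\le\delta^\kappa T$ then $\varrho_k$ exists and
\[
1-\varrho_k=(1+O(\eps))\,\delta\lambda_k .
\]
\end{corollary}

For example, let $f$ be a Morse function with a unique global minimum and one other local minimum $x_1$. Suppose that they are joined through a unique lowest saddle $x_*$, whose Hessian has negative eigenvalue $-\lambda_*$. Corollary \ref{cor:eig} and \cite{BGK,HKN} give, as $T\to0$ under (b),
\[
1-\varrho_1=(1+o(1))\,\frac{\delta\lambda_*}{2\pi}\sqrt{\frac{\det\nabla^2f(x_1)}{|\det\nabla^2f(x_*)|}}\;e^{-(f(x_*)-f(x_1))/T}.
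\]

The exponent $2$ in (b) cannot be improved.

\begin{proposition}\label{prop:sharp}
Let $f(x)=\cos x$ on $\bR/2\pi\mathbb Z$ and $T=\delta^2$. As $\delta\to0$, neither \eqref{main1} nor \eqref{main2} holds with $o(1)$ in place of $C\eps$.
\end{proposition}

\paragraph{Strategy of proof of the main result.}
We split $m$ into few pieces, each satisfying a logarithmic Sobolev inequality. The chain quickly leaves any set that contains at most half of each piece. If $\log(\mu/m)$ had a large oscillation, one of its level strips would be such a set, and time reversal would show that the strip is crossed more often in one direction than in the other. This is impossible, which proves \eqref{main1}. An isoperimetric inequality in the plane then shows that the antisymmetric part of $P$ is negligible against its Dirichlet form. That estimate does not involve the target, and it gives \eqref{main2} and \eqref{main3}.

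\subsection{Application to Stochastic Gradient Descent on $\bR^d$}\label{sec:Rd}

We use the dissipativity condition of \cite{GC},
\begin{equation}\label{diss}
\langle\nabla f(x),x\rangle\ge C_0|x|\quad\text{for }|x|\ge R_0,\qquad C_0>0.
\end{equation}
We also bound the Hessian, since with faster growth the recursion can be transient \cite{RT}.

\begin{theorem}\label{thm:Rd}
Let $f\in C^\infty(\bR^d)$ have bounded Hessian and satisfy \eqref{diss}. Fix a compact set $K$ and $\kappa\in(0,1/2)$. There are $C,\delta_0>0$ with the following property. If $\delta\le\delta_0$ and $\delta^{2-2\kappa}\le T\le\delta^\kappa$, then \eqref{main1} holds for $x\in K$. For all Borel sets $A\subset K$ with $|A|>0$, the bound \eqref{main2} holds, and so does \eqref{main3} with right-hand side $C\eps$. If moreover $|A|\le e^{-C/T}$, then
\begin{equation}\label{small}
\bE_\mu\tau_A=(1+O(\eps))\Big(\int_Am\Big)^{-1}.
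\end{equation}
\end{theorem}

Formula \eqref{small} makes the inverse-measure law of \cite{GC} explicit, and uniform in the step size and the noise. By \eqref{main1}, the algorithm divides its time between the global minima according to their Gibbs weights, however degenerate they are.

The results concern isotropic Gaussian noise and stationary initial laws. We do not track the dependence of the constants on the dimension.

\section{Transition kernels, log-concave pieces and regularization lemmas.}

Until Section \ref{sec:last} we assume (a) and (b), and $\delta$ is sufficiently small. The constants $C,c>0$, and those implicit in $O(\cdot)$, depend only on $f$ and $\kappa$. Put
\[
\ell=\log(1/\delta),\qquad \beta=\delta+\delta^2/T .
\]
Then $\delta\le\beta\le2\delta^{2\kappa}$ and $\delta^3\le\sigma^2\le2\delta$.

\subsection{The transition kernels}

An \emph{edge} is a pair $(x,z)\in\bT^d\times\bR^d$. Its endpoint is $y=x+z$ and its reverse is $(y,-z)$. The symbol $\iint$ denotes integration over edges against $dx\,dz$, a measure which is invariant under reversal. For a function $u$ we write
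\[
\partial u=u(y)-u(x),\qquad \overline u=\tfrac12(u(x)+u(y)).
\]
Let $\varphi$ be the density of $\mathcal N(0,\sigma^2I)$, and let $G=\nabla f(x)$. A step from $x$ is $z=-\delta G+\sigma\xi$, with density $k(x,z)=\varphi(z+\delta G)$. In terms of the symmetric kernel $J=Z^{-1}\varphi(z)e^{-\overline f/T}$,
\begin{equation}\label{mk}
m(x)k(x,z)=Z^{-1}\varphi(z)\,e^{-(f(x)+z\cdot G/2)/T}=J\,e^{O(|z|^2/T)} .
\end{equation}
Consequently
\begin{equation}\label{rev}
m(x)k(x,z)=e^{\omega(x,z)}\,m(y)k(y,-z),\qquad
T\omega=\partial f-z\cdot\overline{\nabla f}=-\tfrac1{12}\nabla^3f(x)[z,z,z]+O(|z|^4).
\end{equation}
The function $\omega$ changes sign under reversal, and
\begin{equation}\label{om}
|\omega|\le C\min(|z|,1)\,|z|^2/T\le C\beta\min(|z|,1)(1+|\xi|^2).
\end{equation}
Gaussian integration and Taylor's formula give
\begin{gather}
\bE_x\big[(\omega^2+\beta^2|z|^2)e^{|\omega|}\big]\le C\beta^2(\sigma^2+\delta^2|G|^2),\label{om2}\\
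Pf(x)\le f(x)-\tfrac\delta2|G|^2+C\sigma^2.\label{desc}
\end{gather}

Let $Q$ be the Koopman operator of the chain $\psi^{-1}(Y_{n\delta})$, let $k_Q$ be its step density, and let $\nu_\psi=(\psi^{-1})_*\nu$ be its stationary law. On $L^2(\nu_\psi)$, the operator $Q$ is self-adjoint and $0\le Q\le1$.

\begin{lemma}\label{lem:Q}
We have $\nu_\psi=m\,e^{O(\beta)}$ and $\nu_\psi(x)k_Q(x,z)=J\,e^{O(\beta+|z|^2/T)}$.
\end{lemma}

\begin{proof}
The first claim follows from $f\circ\psi=f-\frac\delta4|\nabla f|^2+O(\delta^2)$ and $D\psi=I+O(\delta)$. By the Feynman--Kac formula, the step density $k_Y$ of $Y_{n\delta}$ satisfies
\begin{equation}\label{FK}
\nu(x)k_Y(x,z)=J(x,z)\;\bE\exp\Big(-\delta\int_0^1\Big(\frac{|\nabla f|^2}{4T}-\frac{\Delta f}2\Big)(x+tz+\sigma b_t)\,dt\Big),
\end{equation}
where $b$ is a standard Brownian bridge. Since $\delta\sigma/T\le\beta$ and $\delta|z|/T\le\beta+|z|^2/T$, the expectation equals $\exp(-\delta|G|^2/4T+O(\beta+|z|^2/T))$.

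Now apply $\psi$ to both ends of the edge. The Jacobians are $1+O(\delta)$. The step changes by $O(\delta|z|)$, which multiplies $\varphi$ by $e^{O(|z|^2/T)}$. Finally, $e^{-\overline f/T}$ is multiplied by $\exp(\delta|G|^2/4T+O(\beta+|z|^2/T))$. The terms in $|G|^2$ cancel.
\end{proof}

Let $\Omega_n$ be the sum of $\omega$ over the first $n$ steps of \eqref{sgd}.

\begin{lemma}\label{lem:action}
There is $c_0>0$ such that $\bE_x\exp(c_0|\Omega_n|/\beta)\le Ce^{Cn\sigma^2}$ for all $x$ and $n$.
\end{lemma}

\begin{proof}
By \eqref{rev} and Taylor's formula,
\[
\bE_x\omega=\tfrac{\delta^2}2\,G\cdot\nabla\Delta f+O\big(\beta(\delta|G|^2+\sigma^2)\big),\qquad
\bE_x\,\partial(\Delta f)=-\delta\,G\cdot\nabla\Delta f+O(\delta^2|G|^2+\sigma^2).
\]
Put $W=\partial f\pm\frac{c_0}\beta\big(\omega+\frac\delta2\partial(\Delta f)\big)$. For small $c_0$, these identities and \eqref{desc} give $\bE_xW\le-\frac\delta4|G|^2+C\sigma^2$. By \eqref{om} we also have $|W|\le C+|\xi|^2/8$ and $|W|\le C|z|(1+|\xi|^2)$. Hence
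\[
\bE_xe^W\le1+\bE_xW+\bE_x\big[W^2e^{|W|}\big]\le1-\tfrac\delta4|G|^2+C(\sigma^2+\delta^2|G|^2)\le e^{C\sigma^2}.
\]
Iterate this bound. Along a trajectory, the terms $\partial f$ and $\frac\delta\beta\partial(\Delta f)$ telescope to bounded quantities.
\end{proof}

\subsection{Log-concave pieces adapted to the landscape}

The complexity of a semialgebraic set or map is a bound on the number and the degrees of the polynomials that define it. We use two classical results.

\begin{itemize}
\item \emph{The Yomdin--Gromov lemma} \cite{Gr,BN}. Given $r$, a semialgebraic set $U\subset[0,1]^d$ is the union of the images of finitely many semialgebraic $C^r$ maps $\Phi:(0,1)^j\to U$, $j\le d$, whose derivatives up to order $r$ are bounded by $1$. Their number and complexity are bounded in terms of $r$, $d$ and the complexity of $U$.
\item \emph{Bounded geometry} \cite[Chapter 4]{YC}. A semialgebraic subset of $[0,1]^d$ has boundedly many components, and any two points of a component are joined inside it by a path of bounded length. Both bounds depend only on $d$ and the complexity.
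\end{itemize}

For maps of bounded complexity on $(0,1)^d$, the second result has two consequences. A $C^1$ function $F$ satisfies $|F(\{|\nabla F|<t\})|\le Ct$. A $C^1$ map into $\bR^d$ has bounded multiplicity on the set where its Jacobian is nonzero.

\begin{proposition}\label{prop:pieces}
There are $N\le\delta^{-\kappa/10}$ measures $m_i$ on $\bT^d$, and a set $E$ with $|E|\le\delta^{2d}$, such that
\[
m_i\le Cm\ \text{ for each }i,\qquad m\le C\sum_im_i\ \text{ outside }E .
\]
Each probability measure $\hat m_i=m_i/m_i(\bT^d)$ satisfies, for all smooth $w$,
\begin{equation}\label{LSI}
\Var_{\hat m_i}(w)+\Ent_{\hat m_i}(w^2)\le C\int|\nabla w|^2\,d\hat m_i .
\end{equation}
\end{proposition}

\begin{proof}
Let $M=2d+1$ and $\eta=\delta^{\kappa/(50d)}$. Cut the torus into equal cubes of side between $\eta$ and $2\eta$. On each cube, $f-\frac\delta4|\nabla f|^2$ is within $\delta^M$ of a Taylor polynomial $p$ of bounded degree. Rescale the cube to $[0,1]^d$. The coefficients of $p$ are then bounded.

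Call a $C^1$ map $\Phi$ from a ball of radius at most $1$ into $[0,1]^d$ a \emph{good chart} if:
\begin{itemize}
\item its Lipschitz constant and its multiplicity are bounded;
\item its Jacobian is nonzero and constant up to a bounded factor;
\item $p\circ\Phi$ is within $\delta^M$ of an affine function.
\end{itemize}

\emph{Step 1: good charts cover most of a semialgebraic set.}
Let $U\subset[0,1]^d$ have bounded complexity and volume $v>\delta^M$. Put $o=\max(|p(U)|,\delta^M)$. Apply the Yomdin--Gromov lemma to $U$ and ignore the maps with $j<d$, whose images are null. For each remaining map $\Phi$, let $D=\det D\Phi$ and $F=p\circ\Phi$. Then $\|D\|_{L^1}\le Cv$ and $\osc F\le o$.

A function $H$ with bounded $C^{r-1}$ norm on the unit cube satisfies
\[
\|H\|_{C^2}\le C\big(t^{-d-2}\|H\|_{L^1}+t^{r-3}\big),\qquad 0<t\le1,
\]
by comparison with its Taylor polynomials on cubes of side $t$. Take $t=\eta^{1/(d+2)}$, and fix $r=r(d,\kappa)$ so that $t^{r-3}\le\delta^M$. This gives
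\[
\|D\|_{C^1}\le Cv/\eta,\qquad \|\nabla^2F\|_\infty\le Co/\eta .
\]

We define two exceptional subsets of $U$. The set $U'$ is the union, over all $\Phi$, of the images of the points that satisfy $|D|<\eta v$ or lie within $\eta^3$ of the boundary of the cube. If $o>\delta^M$, the set $U''$ is the union of the images of $\{|\nabla F|<\eta o\}$. Otherwise $U''$ is empty. Both sets have bounded complexity, and
\begin{equation}\label{shrink}
|U'|\le C\eta v,\qquad |p(U'')|\le C\eta o .
\end{equation}

Let $t_0$ be any other point of the domain of $\Phi$. On $B(t_0,\eta^3)$ we have $D=(1+O(\eta))D(t_0)$. If $o=\delta^M$, the restriction of $\Phi$ to this ball is a good chart. If $o>\delta^M$, put $e=\nabla F(t_0)$ and
\[
\chi(t)=t+\frac{e}{|e|^2}\big(F(t)-F(t_0)-e\cdot(t-t_0)\big).
\]
Then $D\chi=I+O(\eta)$ on the ball, and $F\circ\chi^{-1}$ is affine. So $\Phi\circ\chi^{-1}$ is a good chart on $B(t_0,\eta^3/2)$, and its image contains $\Phi(B(t_0,\eta^3/4))$. Thus $C\eta^{-3d}$ good charts cover $U\setminus(U'\cup U'')$ up to a null set.

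\emph{Step 2: iteration.}
Start with $U=[0,1]^d$ and repeat Step 1 on $U'$ and $U''$, discarding sets of volume at most $\delta^M$. Along a branch, neither $|U|$ nor $|p(U)|$ increases. Up to any fixed depth the constants remain bounded, so by \eqref{shrink} one of these two quantities is multiplied by at most $\eta^{1/2}$ at each step. Every branch therefore stops at a depth bounded in terms of $d$ and $\kappa$. We have used $C\eta^{-3d}$ good charts and discarded a volume at most $C\delta^M$. Over the whole torus, this gives $C\eta^{-4d}\le\delta^{-\kappa/10}$ charts and an uncovered set $E$ with $|E|\le\delta^{2d}$.

\emph{Step 3: the measures.}
Since $\delta^M\le T$, the pull-back of the measure $m$ by a good chart is within a bounded factor of the exponential of an affine function on a ball. Let $m_i$ be the push-forward of this exponential. The two comparisons with $m$ follow from bounded multiplicity and from the covering.

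A log-concave probability on a ball of radius at most $1$ is a bounded perturbation of a uniformly log-concave one. By the Bakry--\'Emery and Holley--Stroock criteria \cite{BGL}, it satisfies \eqref{LSI} with an absolute constant. This inequality passes to Lipschitz images.
\end{proof}

The exceptional set is rarely visited, because
\begin{equation}\label{Esmall}
\sigma^{-d}|E|\le\delta^{d/2}.
\end{equation}

\subsection{Regularization and long steps}

Let $Ru(x)=\bE\,u(x-\delta\nabla f(x)+\sigma\xi/\sqrt2)$. As kernels, $R\le CP$. Differentiating the Gaussian density gives, for every constant $a$,
\begin{equation}\label{smooth}
|Ru(x)-a|^2+\sigma^2|\nabla Ru(x)|^2\le C\,R[(u-a)^2](x).
\end{equation}
In particular,
\begin{equation}\label{Gamma}
|Ru-u|^2+\sigma^2|\nabla Ru|^2\le C\,\Gamma u,\qquad \Gamma u(x):=\int k(x,z)(\partial u)^2\,dz .
\end{equation}

Call an edge \emph{short} if $|z|^2\le\ell^2\beta T$, and \emph{long} otherwise. A long edge satisfies $|z|\ge\ell\delta$ and $|z|\ge\ell\sigma/\sqrt2$.

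\begin{lemma}\label{lem:long}
For each fixed $C_1$, all small $\delta$ and all $u\in L^2(\bT^d)$,
\[
\iint_{\rm long}Je^{C_1|z|^2/T}(\partial u)^2\le e^{-c\ell^2}\iint_{\rm short}J\,(\partial u)^2 .
\]
\end{lemma}

\begin{proof}
We may assume that $C_1$ exceeds the constant in \eqref{mk}. By \eqref{Gamma},
\[
(\partial u)^2\le C\Big(\Gamma u(x)+\Gamma u(y)+\frac{|z|^2}{\sigma^2}\int_0^1\Gamma u(x+tz)\,dt\Big).
\]
On a long edge $|z|/T\le2|z|^2/(\ell\sigma^2)$. Since $f$ is Lipschitz and $m\ge\nu$, it follows that
\[
Je^{C_1|z|^2/T}\le C\sigma^{-d}e^{-|z|^2/4\sigma^2}\,m(x+tz)\qquad(0\le t\le1).
\]
Integrating first in $x$, we bound the left-hand side of the lemma by $e^{-c\ell^2}\int\Gamma u\,dm$. By \eqref{mk}, $\int\Gamma u\,dm$ is at most that left-hand side plus $2\iint_{\rm short}J(\partial u)^2$. The first term can be absorbed.
\end{proof}

\subsection{Regularization for the killed chain}

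\begin{lemma}\label{lem:escape}
There is a constant $C_2\ge1$ such that, with $\Lambda=C_2N^2\ell$ and $n_0=\lceil\Lambda/\sigma^2\rceil$, the following holds. Let $S$ be a Borel set with $\hat m_i(S)\le1/2$ for all $i$, and let $\tau=\inf\{n\ge0:X_n\notin S\}$. Then, for all $x$,
\begin{equation}\label{escape}
\bE_x\exp\Big(\frac{c\,\tau}{n_0}+\frac{c\,|\Omega_\tau|}{\beta\Lambda}\Big)\le Cn_0 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a reversible chain.}
Let $P_0$ have step density $ke^{-\omega/2}/\bE_xe^{-\omega/2}$. By \eqref{rev}, it is reversible for $m_0(x)=m(x)\bE_xe^{-\omega/2}$. By \eqref{om}, $m_0$ is within a bounded factor of $m$, we have $R\le CP_0$, and the transition density of $P_0$ is at most $C\sigma^{-d}$.

The relative entropy of one step of $P$ with respect to $P_0$ is at most $\bE_x[\omega^2e^{|\omega|}]$. By \eqref{om2} and \eqref{desc}, the relative entropy of the first $n_0$ steps is at most $C\beta^2(1+n_0\sigma^2)$, which tends to $0$. By Pinsker's inequality, the two path laws are $o(1)$ apart in total variation, uniformly in the starting point.

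\emph{Step 2: a slowly growing entropy.}
Define $\Theta$ and $\theta$ on $[0,\infty)$ by
\[
\Theta(0)=\theta(0)=0,\qquad \Theta'(u)=\log\log(e+u),\qquad
\theta'(u)^2=\Theta''(u)=\frac1{(e+u)\log(e+u)} .
\]
The function $\theta$ is concave, and $u\theta'(u)\le\theta(u)\le Cu\theta'(u)$. Therefore, for $a,b\ge0$,
\begin{equation}\label{breg}
(\theta(a)-\theta(b))^2\le C(a-b)^2\,\Theta''(\max(a,b))\le C\big(\Theta(a)-\Theta(b)-\Theta'(b)(a-b)\big).
\end{equation}

Run the chain $P_0$ from any point. Let $\pi_n$ be the law of its $n$-th position, restricted to the event that positions $1,\dots,n$ lie in $S$. Fix $i$, and put $\lambda=m_0/m_i(\bT^d)$ and $u_n=d\pi_n/d\lambda$. Then $\hat m_i\le C\lambda$, $\int u_n\,d\lambda\le1$ and $u_{n+1}=\one_SP_0u_n$. Moreover $u_n\le\sup u_1\le C\sigma^{-d}e^{C/T}$, so that
\begin{equation}\label{sup}
\log(e+u_n)\le C/\sigma^2,\qquad \int\Theta(u_1)\,d\lambda\le C\ell .
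\end{equation}
The function $D_n=P_0[\Theta(u_n)]-\Theta(u_{n+1})$ is nonnegative. The integrals $d_n=\int D_n\,d\lambda$ telescope, so $\sum_nd_n\le C\ell$.

\emph{Step 3: the time spent in one piece.}
Apply \eqref{breg} with $a=u_n(y)$ and $b=u_{n+1}(x)$, and average over $y$ against $P_0(x,\cdot)$. The linear term vanishes: for $x\in S$ because $b$ is the mean of $a$, and for $x\notin S$ because $\Theta'(0)=0$. By \eqref{smooth}, the function $w=R[\theta(u_n)]$ then satisfies
\begin{equation}\label{wD}
|w-\theta(u_{n+1})|^2+\sigma^2|\nabla w|^2\le CD_n .
\end{equation}
Write $u=u_{n+1}$. Since $u=0$ on a set of $\hat m_i$-measure at least $1/2$, \eqref{LSI} and \eqref{wD} give
\[
\int w^2\,d\hat m_i+\Ent_{\hat m_i}(w^2)\le Cd_n/\sigma^2 .
\]
As $\int(e+u)\,d\hat m_i\le C$, the entropy inequality yields $\int w^2\log(e+u)\,d\hat m_i\le Cd_n/\sigma^2$. By \eqref{sup} and \eqref{wD}, the same holds with $\theta(u)$ in place of $w$. By the Cauchy--Schwarz inequality,
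\[
\Big(\int u\,d\hat m_i\Big)^2\le C\int\frac{u^2}{e+u}\,d\hat m_i\le C\int\theta(u)^2\log(e+u)\,d\hat m_i\le\frac{Cd_n}{\sigma^2}.
\]
Hence the numbers $p_{n,i}=\int(d\pi_n/dm_0)\,dm_i=\int u_n\,d\hat m_i$ satisfy $\sum_{n\ge2}p_{n,i}^2\le C\ell/\sigma^2$.

\emph{Step 4: conclusion.}
By Proposition \ref{prop:pieces} and \eqref{Esmall}, the mass of $\pi_n$ is at most $C\sum_ip_{n,i}+o(1)$. This mass decreases with $n$. Averaging over $2\le n\le n_0$ gives
\[
\pi_{n_0}(\bT^d)\le CN\sqrt{\ell/\Lambda}+o(1)\le1/4
\]
if $C_2$ is large. By Step 1, $\bP_x(\tau>n_0)\le1/2$ for all $x$, so $\bP_x(\tau=n)\le C2^{-n/n_0}$.

For $0<a\le c_0$, Lemma \ref{lem:action} and Jensen's inequality give $\bE_x\exp(a|\Omega_n|/(\beta\Lambda))\le Ce^{Can/n_0}$. To obtain \eqref{escape}, sum over the values of $\tau$ and apply the Cauchy--Schwarz inequality to each term.
\end{proof}

\section{The response of the hitting times to the irreversible part of the dynamics.}

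Write $h=\mu/m$ and $g=\log h$. Let $\fa=\mu(x)k(x,z)$ be the stationary flux through an edge, and let $\fa^*$ be the flux through its reverse. Put
\[
\fs=\tfrac12(\fa+\fa^*),\qquad \fj=\tfrac12(\fa-\fa^*),\qquad
\cE(u)=\langle u,(1-P)u\rangle_\mu=\tfrac12\iint\fs\,(\partial u)^2 .
\]
Stationarity means that
\begin{equation}\label{div}
\iint\fj\,\partial u=0\qquad\text{for all bounded }u.
\end{equation}
We set $\eps_1=\beta N^3\ell^3$ and $\eps_2=N^{3/2}\eps_1$. Note that $N\eps_2\le\eps$.

\subsection{The stationary density}

\begin{proposition}\label{prop:dens}
We have $\|g\|_\infty\le C\eps_1$.
\end{proposition}

\begin{proof}
Let $\gamma=\beta\Lambda\ell^2$, which tends to $0$. By Lemma \ref{lem:Q}, $\int m=1+O(\beta)$, so it suffices to prove $\osc g\le(N+1)\gamma$.

Suppose this fails, and choose a median of $g$ under each $\hat m_i$. The interval $(\min g,\max g)$ contains an interval $[s,s+\gamma]$ that avoids these $N$ numbers. Set
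\[
S_-=\{g<s\},\qquad S=\{s\le g\le s+\gamma\},\qquad S_+=\{g>s+\gamma\}.
\]
The sets $S_\pm$ are open and nonempty, and Lemma \ref{lem:escape} applies to $S$.

An \emph{upward crossing} is a path $x_0,\dots,x_n$ of consecutive edges with $x_0\in S_-$, $x_n\in S_+$ and all other vertices in $S$. Its weight is $\mu(x_0)$ times the product of $k$ over its edges. Downward crossings are defined in the same way, from $S_+$ to $S_-$.

Let $q(x)$ be the probability of reaching $S_+$ before $S_-$ from $x$. Thus $q=0$ on $S_-$, $q=1$ on $S_+$, and $Pq=q$ on $S$. The total weights of the upward and downward crossings are $\int_{S_-}Pq\,d\mu$ and $\int_{S_+}(1-Pq)\,d\mu$. They are equal, because $\int(q-Pq)\,d\mu=0$. Their common value is $\cE(q)>0$.

\emph{Step 1: many crossings are irreversible.}
Let $\Omega$ be the sum of $\omega$ along an upward crossing, and call the crossing \emph{bad} if $\Omega>\gamma/2$. By \eqref{rev}, reversing an upward crossing multiplies its weight by
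\[
\frac{h(x_n)}{h(x_0)}\,e^{-\Omega}\ge e^{\gamma-\Omega}.
\]
So the upward crossings that are not bad have total weight at most $e^{-\gamma/2}\cE(q)$. The bad ones therefore have total weight at least $\gamma\cE(q)/4$.

\emph{Step 2: few crossings are irreversible.}
Along a crossing with $n$ edges we have $\sum\partial q=1$, and hence $1\le n\sum(\partial q)^2$. Insert this bound in the total weight of the bad crossings, and cut each crossing at the marked edge $(x,z)$.

The part after the edge is a trajectory from $y$, stopped on leaving $S$. The part before the edge, read backwards, is such a trajectory from $x$. By \eqref{rev}, its weight is $\mu(x)$ times its probability density times $e^{-\Omega'}h(x_0)/h(x)$, where $\Omega'$ is the sum of $\omega$ in the backward direction. Here $h(x_0)\le h(x)$, because $x_0\in S_-$ and either $x=x_0$ or $x\in S$. The weight of the bad crossings is thus at most
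\[
\iint_{x\notin S_+}\fa\,(\partial q)^2\,B,\qquad
B=\bE\big[(1+\tau'+\tau'')e^{-\Omega'};\ \omega(x,z)-\Omega'+\Omega''>\gamma/2\big],
\]
where $(\tau',\Omega')$ and $(\tau'',\Omega'')$ are independent copies of $(\tau,\Omega_\tau)$, started at $x$ and $y$.

Since $\beta\Lambda\to0$, \eqref{escape} gives $B\le Cn_0^3$ on every edge. On a short edge, \eqref{om} gives $|\omega|\le\gamma/4$. The event in $B$ then forces $|\Omega'|+|\Omega''|\ge\gamma/4$, and \eqref{escape} gives $B\le Cn_0^3e^{-c\ell^2}$.

For the long edges, note that $h\le e^{s+\gamma}$ outside $S_+$. By \eqref{mk} and Lemma \ref{lem:long},
\[
\iint_{{\rm long},\ x\notin S_+}\fa\,(\partial q)^2\le Ce^{-c\ell^2}e^s\iint_{\rm short}J(\partial q)^2\le Ce^{-c\ell^2}\cE(q).
\]
The last inequality holds because an edge with $\partial q\ne0$ has an end outside $S_-$, so that $\fs\ge ce^sJ$ if the edge is short.

The two steps give $\gamma\le Cn_0^3e^{-c\ell^2}$. This is false for small $\delta$, since $\gamma\ge\delta$ and $n_0\le\delta^{-4}$.
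\end{proof}

It follows that $\fa$ and $\fa^*$ both equal $J\exp(O(\eps_1+|z|^2/T))$. Let $\cE_Q(u)=\langle u,(1-Q)u\rangle_{\nu_\psi}$. Lemmas \ref{lem:Q} and \ref{lem:long} now give, for all $u\in L^2$,
\begin{equation}\label{forms}
\mu=(1+O(\eps_1))\,\nu_\psi,\qquad \cE(u)=(1+O(\eps_1))\,\cE_Q(u),\qquad \iint|\fj|(\partial u)^2\le C\eps_1\cE(u).
\end{equation}

\subsection{A sector condition with a small constant}

We need three lemmas. Norms are taken in $L^2(\mu)$. For $U=(u,w)$ we write $\cE(U)=\cE(u)+\cE(w)$.

\begin{lemma}\label{lem:poinc}
Let $U\in L^2(\bT^d;\bR^2)$, $p_i=\int RU\,d\hat m_i$ and $\phi=\min_i|U-p_i|$. Then $\cE(\phi)\le\cE(U)$ and
\[
\sigma^2\|\phi\|^2\le CN\cE(U).
\]
\end{lemma}

\begin{proof}
The first claim holds because $|\partial\phi|\le|\partial U|$. By \eqref{LSI}, \eqref{Gamma} and $m_i\le C\mu$,
\[
\int|U-p_i|^2\,dm_i\le C\int\big(|U-RU|^2+|\nabla RU|^2\big)\,dm_i\le C\cE(U)/\sigma^2 .
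\]
Summing over $i$ bounds $\int_{E^c}\phi^2d\mu$. By \eqref{Esmall}, $P(x,E^c)\ge1/2$ for all $x$. Integrate $\phi(x)^2\le2(\partial\phi)^2+2\phi(y)^2$ against $\fa$ over the edges with $y\notin E$. This gives $\frac12\|\phi\|^2\le4\cE(\phi)+2\int_{E^c}\phi^2d\mu$.
\end{proof}

\begin{lemma}\label{lem:current}
For bounded $\phi$,
\[
\iint\frac{\fj^2}{\fs}\,\phi(x)^2\le C\eps_1^2\big(\sigma^2\|\phi\|^2+\cE(\phi)\big).
\]
\end{lemma}

\begin{proof}
Call the left-hand side $I_1$. By symmetry, we may replace $\phi(x)^2$ in it by $\overline{\phi^2}$. Let $I_2=\int(\sigma^2+\delta^2|\nabla f|^2)\phi^2d\mu$. Since $\fs\le C\fa e^{|\omega|}$, the bound \eqref{om2} gives
\begin{equation}\label{I2}
\iint\fs\,(\omega^2+\beta^2|z|^2)\,\overline{\phi^2}\le C\beta^2I_2 .
\end{equation}
We have $\omega-\partial g=\log(\fa/\fa^*)=2\operatorname{artanh}(\fj/\fs)$, so $\fj(\omega-\partial g)\ge2\fj^2/\fs$. Using \eqref{div} with $u=g\phi^2$, we obtain
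\[
2I_1\le\iint\fj\,\omega\,\overline{\phi^2}+\iint\fj\,\overline g\,\partial(\phi^2).
\]
As $(\partial(\phi^2))^2\le4\overline{\phi^2}(\partial\phi)^2$, the Cauchy--Schwarz inequality, \eqref{I2} and Proposition \ref{prop:dens} yield
\begin{equation}\label{I1}
I_1\le C\beta^2I_2+C\eps_1^2\cE(\phi).
\end{equation}
In the same way, since $|\partial f|\le C|z|$,
\[
\langle\phi^2,f-Pf\rangle_\mu=\tfrac12\iint\fs\,\partial(\phi^2)\,\partial f-\iint\fj\,\overline{\phi^2}\,\partial f\le C\sqrt{I_2\,(\cE(\phi)+I_1)} .
\]
Together with \eqref{desc}, this gives $I_2\le C(\sigma^2\|\phi\|^2+\cE(\phi)+I_1)$. Substitute this in \eqref{I1} and absorb the term $C\beta^2I_1$.
\end{proof}

For $p,p'\in\bR^2$, let $p\wedge p'$ denote their determinant.

\begin{lemma}\label{lem:plane}
Let $\mathcal Z\subset\bR^2$ be a nonempty set of at most $N$ points. There is a continuous function $\Psi:\bR^2\to\bR$ such that, for all $p,p'$,
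\[
\big|\tfrac12\,p\wedge p'-\Psi(p')+\Psi(p)\big|\le4N\,|p'-p|\,\big(\dist(p,\mathcal Z)+|p'-p|\big).
\]
\end{lemma}

\begin{proof}
Give a polygonal path the cost $\int\big(\frac12\,p\wedge dp+4N\dist(p,\mathcal Z)\,|dp|\big)$. A simple closed polygon of diameter $D$ encloses an area at most $D^2$. Projecting it on the direction of a diameter shows that
\[
\oint\dist(p,\mathcal Z)\,|dp|\ge\int_0^{D/2N}(D-2Nt)\,dt=\frac{D^2}{4N}.
\]
Its cost is therefore nonnegative. After subdivision, any closed polygonal path splits into simple closed polygons and segments traversed in both directions. So it also has nonnegative cost.

It follows that the infimum $\Psi(p)$ of the costs of the paths from $0$ to $p$ is finite. Moreover, $\Psi(p')-\Psi(p)$ is at most the cost of the segment from $p$ to $p'$. Using this for both orientations of the segment proves the inequality, which implies continuity.
\end{proof}

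\begin{proposition}\label{prop:sector}
For all $u,w\in L^2(\mu)$,
\[
\big|\langle u,Pw\rangle_\mu-\langle w,Pu\rangle_\mu\big|\le C\eps_2\sqrt{\cE(u)\,\cE(w)} .
\]
\end{proposition}

\begin{proof}
By density we may assume that $U=(u,w)$ is bounded. Take $\mathcal Z=\{p_i\}$ and $\phi$ from Lemma \ref{lem:poinc}, and $\Psi$ from Lemma \ref{lem:plane}. By \eqref{div},
\[
\langle u,Pw\rangle_\mu-\langle w,Pu\rangle_\mu=\iint\fj\;U(x)\wedge U(y)=\iint\fj\,\big(U(x)\wedge U(y)-2\,\partial(\Psi\circ U)\big).
\]
The absolute value of this is at most
\[
8N\iint|\fj|\,|\partial U|\,\big(\phi(x)+|\partial U|\big)
\le CN\Big(\cE(U)\iint\frac{\fj^2}{\fs}\phi(x)^2\Big)^{1/2}+8N\iint|\fj|\,|\partial U|^2 .
\]
By Lemmas \ref{lem:poinc} and \ref{lem:current} and by \eqref{forms}, the right-hand side is at most $CN^{3/2}\eps_1\cE(U)$. Replace $(u,w)$ by $(tu,w/t)$ and optimise over $t$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

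\begin{proof}
Proposition \ref{prop:dens} gives \eqref{main1}. For the other two claims we may assume $|A^c|>0$. Let $P_A=\one_{A^c}P\one_{A^c}$ and $Q_A=\one_{A^c}Q\one_{A^c}$, acting on functions that vanish on $A$. Write $\one=\one_{A^c}$. For $n\ge1$,
\begin{equation}\label{tails}
\bP_\mu(\tau_A>n)=\langle\one,P_A^{n-1}\one\rangle_\mu,\qquad
\bP_\nu(\tau^Y_{\psi(A)}>n)=\langle\one,Q_A^{n-1}\one\rangle_{\nu_\psi}.
\end{equation}

\emph{The mean.}
Let $H$ be the symmetric part of $1-P_A$ in $L^2(\mu)$. Its quadratic form is $\cE$. It is invertible, because $|A|>0$ and the transition density has a positive minimum. By Proposition \ref{prop:sector},
\begin{equation}\label{fact}
1-P_A=H^{1/2}(1+\mathcal K)H^{1/2},\qquad \mathcal K^*=-\mathcal K,\qquad\|\mathcal K\|\le C\eps_2 .
\end{equation}
Hence
\[
\bE_\mu\tau_A-1=\langle\one,(1-P_A)^{-1}\one\rangle_\mu=(1+O(\eps_2))\langle\one,H^{-1}\one\rangle_\mu
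=(1+O(\eps_2))\sup_{u|_A=0}\frac{(\int u\,d\mu)^2}{\cE(u)} .
\]
The same formula holds for $Q$, with $\nu_\psi$ and $\cE_Q$ and without the error term. Replacing $u$ by $|u|$ shows that both suprema can be restricted to $u\ge0$. Now \eqref{forms} gives \eqref{main2}.

\emph{The distribution.}
We work in the complex space $L^2(A^c,\nu_\psi)$. Let $\rho$ be multiplication by $\mu/\nu_\psi$. For $\zeta\in\mathbb C\setminus\{0\}$, put $M=1-Q_A+|\zeta|$. By \eqref{forms}, polarisation and Proposition \ref{prop:sector},
\[
\big\|M^{-1/2}\big[\rho(1-P_A-\zeta)-(1-Q_A-\zeta)\big]M^{-1/2}\big\|\le C\eps_2 .
\]
Suppose that $\dist(\zeta,[0,1])\ge|\zeta|/10$. The spectral theorem gives $\|M(1-Q_A-\zeta)^{-1}\|\le21$ and $\|M^{-1}\|\le1/|\zeta|$. By a Neumann series, $1-P_A-\zeta$ is invertible and
\begin{equation}\label{res}
\big\|(1-P_A-\zeta)^{-1}-(1-Q_A-\zeta)^{-1}\big\|\le C\eps_2/|\zeta| .
\end{equation}

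Let $\mathcal C_n$ be the boundary of the union of the disc $\{|\zeta|\le1/n\}$ and the quadrilateral with vertices $0$, $1\pm i/2$ and $3/2$. The bound \eqref{res} holds on and outside $\mathcal C_n$. On $\mathcal C_n$ we have $|1-\zeta|^n\le Ce^{-cn|\zeta|}$. Cauchy's formula therefore gives
\[
\|P_A^n-Q_A^n\|\le C\eps_2\int_{\mathcal C_n}e^{-cn|\zeta|}\,\frac{|d\zeta|}{|\zeta|}\le C\eps_2\qquad\text{for all }n\ge1 .
\]
Since $\|\one\|^2\le2\mu(A^c)$, the bound \eqref{main3} follows from \eqref{tails} and \eqref{forms}.
\end{proof}

\subsection{Proofs of Corollary \ref{cor:eig} and Proposition \ref{prop:sharp}}\label{sec:last}

\begin{proof}[Proof of Corollary \ref{cor:eig}]
The operator $P$ is compact. On functions of mean zero, $1-P$ has a factorisation \eqref{fact}. Let $s_1\le s_2\le\cdots$ be the min--max values of $H$ on this space. By \eqref{forms},
\[
s_k=(1+O(\eps_1))(1-e^{-\delta\lambda_k})=(1+O(\eps_1))\,\delta\lambda_k\le\delta^\kappa\sigma^2 .
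\]
Apply Lemma \ref{lem:poinc} to $U=(u,0)$, on the subspace where all the $p_i$ vanish. This shows that at most $N$ of the $s_j$ lie below $c\sigma^2/N$, a threshold much larger than $s_k$.

For $0\le t\le1$, the operator
\[
H^{1/2}(1+t\mathcal K)H^{1/2}-\zeta=H^{1/2}(1-\zeta H^{-1}+t\mathcal K)H^{1/2}
\]
is invertible unless $\zeta$ lies in one of the discs $\{|\zeta-s|\le C\eps_2s\}$, with $s$ in the spectrum of $H$. Consider the connected components of the union of these discs that contain one of $s_1,\dots,s_k$. Each consists of at most $N$ discs, so its relative diameter is $O(N\eps_2)=O(\eps)$. By continuity in $t$, each contains as many eigenvalues of $1-P$ as of $H$. Distinct components have disjoint real projections, so $1-\varrho_k$ lies in the component of $s_k$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
First fix $\delta$. The function $u(x)=\bE_x\tau_A$ satisfies $(1-P)u=1-P(\one_Au)$, and $\int_Au\,d\mu=1$ by Kac's lemma. The transition density is bounded above and below, so $(1-P)u$, and hence $\osc u$, is bounded uniformly in $A$. Therefore $\mu(A)\bE_\mu\tau_A\to1$ as $|A|\to0$. The same holds for $Q$.

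Thus \eqref{main2} with error $o(1)$ would imply that $\mu/\nu_\psi\to1$ uniformly as $\delta\to0$. Expanding $f\circ\psi$ to second order, this means $h\to\exp(-f''f'^2/32)$. Likewise, \eqref{main1} with error $o(1)$ means $h\to1$. In either case, $h$ converges uniformly to a continuous function $h_\infty$ with $h_\infty(0)=h_\infty(\pi)=1$.

Stationarity and \eqref{rev} give $h(x)=\bE_x[e^{-\Omega_n}h(X_n)]$. Take $x\in(0,\pi)$ and $n=\lfloor t/\delta\rfloor$. Since $\sigma=O(\delta^{3/2})$, the trajectory converges in probability to the solution of $\dot x_s=\sin x_s$ with $x_0=x$. By \eqref{rev},
\[
\Omega_n\longrightarrow\frac1{12}\int_0^t(f'''f'^3)(x_s)\,ds=-\frac1{12}\int_x^{x_t}\sin^3y\,dy\qquad\text{in probability}.
\]
The first inequality in \eqref{om} gives $|\omega|\le C\min(\delta+\delta|\xi|^3,\,1+\delta|\xi|^2)$. So $\bE_xe^{2|\omega|}\le1+C\delta$, and $e^{-\Omega_n}$ is bounded in $L^2$. Passing to the limit,
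\[
h_\infty(x)=h_\infty(x_t)\exp\Big(\frac1{12}\int_x^{x_t}\sin^3y\,dy\Big).
\]
Letting $t\to\infty$ and then $x\downarrow0$ gives $1=e^{1/9}$, a contradiction.
\end{proof}

\section{Appendix: Dissipative losses on $\bR^d$}

We deduce Theorem \ref{thm:Rd} from Theorem \ref{thm:main} by truncating the loss. Assume $\min f=0$, and let $L$ be a large level, to be fixed at the end. Let $\chi$ be smooth and nondecreasing, equal to the identity on $[0,L+1]$ and constant on $[L+2,\infty)$. Regard $\chi\circ f$ as a function on a torus whose fundamental cube contains $\{f\le L+3\}$. Objects on this torus carry a prime, and functions on it are extended periodically.

We compare each of the chains $X_n$ and $Y_{n\delta}$ with its truncated version. Below, $P$, $p(x,y)$ and $\mu$ denote the operator, transition density and stationary law of either chain. We enlarge $K$ so that it also contains the targets $\psi(A)$. The constants $C$ are independent of $L$, while $\delta$ is small depending on $L$. Since $T\le\delta^\kappa$, powers of $1/\delta$ and constants depending on $L$ are at most $e^{1/T}$. We write $\vartheta$ for any bound of the form $e^{(C-L/4)/T}$.

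\begin{proof}[Proof of Theorem \ref{thm:Rd}]
\emph{Step 1: a Foster--Lyapunov condition.}
Let $V=e^{f/4T}$. For \eqref{sgd}, the bound on the Hessian and a Gaussian integral give
\[
PV\le V\exp\big(-\delta|\nabla f|^2/8T+C\delta\big).
\]
The generator of \eqref{sde} sends $V$ to $V(-3|\nabla f|^2/16T+\Delta f/4)$. By \eqref{diss}, in both cases $PV\le(1-\delta)V+e^{C/T}$. Hence there is a unique stationary law, and mean hitting times are finite \cite{MT}. By Dynkin's formula,
\begin{equation}\label{lyap}
\mu(V)\le e^{C/T},\qquad \sum_{j\ge0}\bE_\mu[V(X_j);\tau_A>j]\le e^{C/T}\,\bE_\mu\tau_A .
\end{equation}

\emph{Step 2: one step of the two dynamics.}
For bounded periodic $u$, for $x\in\bR^d$ and for $y\in K$, we claim that
\begin{equation}\label{onestep}
|(P-P')u|\le\vartheta V\osc u,\qquad |p(x,y)-p'(x,y)|\le\vartheta V(x),\qquad p(x,y)+p'(x,y)\le e^{C/T}.
\end{equation}
For \eqref{sgd}, the densities are at most $C\sigma^{-d}$. For \eqref{sde}, formula \eqref{FK} bounds the density at a time $t\le\delta$ by
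\[
C(tT)^{-d/2}\exp\big(1/T-|x-y|^2/8tT\big),
\]
with a sum over the translates of $y$ on the torus. This proves the third bound. It also proves the first two when $f(x)\ge L$, since then $V(x)\ge e^{L/4T}$.

Suppose $f(x)<L$. For \eqref{sgd} the two steps coincide, and the other translates of $y$ contribute at most $e^{-c/\sigma^2}$ to $p'$. The two diffusions coincide until $f$ reaches $L$. Since $e^{-Ct}V(Y_t)$ is a supermartingale, this happens before time $\delta$ with probability at most $\vartheta V(x)$. From the level $L$, both densities at $y$ are at most $1$ at all times $t\le\delta$, by the Gaussian bound. The strong Markov property gives \eqref{onestep}.

\emph{Step 3: mixing on the torus.}
We use the following theorem of Holley, Kusuoka and Stroock \cite{HKS}. Let $F$ be smooth on a compact manifold, with minimum $0$. Suppose that any $x,y$ are joined by a path on which $F\le F(x)+F(y)+H_0$. Then, for small $T$, the Poincar\'e constant of $e^{-F/T}$ is at most $e^{H_0/T}$ times a power of $1/T$.

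By \eqref{diss}, $f$ increases along rays outside $B(0,R_0)$. So the theorem applies to $\chi\circ f$, with $H_0=\max_{|x|\le R_0}f$, which is independent of $L$. By \eqref{forms}, the Poincar\'e constant of $\mu'$ is at most $e^{C/T}$ for both chains.

Consequently $P'$ contracts variances by a factor $1-e^{-C/T}$. For the diffusion this is immediate. For \eqref{sgd} it follows from
\[
\Var_{\mu'}(u)-\Var_{\mu'}(P'u)=\int\Var_{P'(x,\cdot)}(u)\,d\mu'\ge c\sigma^2\int|\nabla P'u|^2d\mu',
\]
where the inequality is proved like \eqref{smooth}. Since $\log(p'/\mu')\le C_L/T$ for a constant $C_L$ depending on $L$, we conclude that
\begin{equation}\label{mix}
\sum_{n\ge0}\osc(P'^nu)\le e^{C/T}\osc u .
\end{equation}

\emph{Step 4: the stationary density.}
Given a bounded periodic $u$, solve $(1-P')w=u-\mu'(u)$ using \eqref{mix}. By \eqref{lyap} and \eqref{onestep},
\begin{equation}\label{tv}
|\mu(u)-\mu'(u)|=|\mu((P-P')w)|\le\vartheta\osc u .
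\end{equation}
Taking $u=p'(\cdot,y)$ and using \eqref{onestep} again gives $|\mu-\mu'|\le\vartheta$ on $K$. On $K$ we have $e^{-C/T}\le\mu'\le e^{C/T}$, so $\mu=(1+O(\vartheta))\mu'$ there. For the diffusion, this says that $Z'=(1+O(\vartheta))Z$.

\emph{Step 5: the hitting times.}
Let $A\subset K$, $u_n(x)=\bP'_x(\tau_A>n)$ and $b_n=\osc u_n+\int_Au_n$. Kac's lemma gives $\sum_n\int_Au_n\,d\mu'=1$. We also have $u_n=1-\sum_{j<n}P'^{\,n-j}(\one_Au_j)$. With \eqref{onestep} and \eqref{mix}, these identities yield
\begin{equation}\label{bn}
\sum_nb_n\le e^{C/T}.
\end{equation}
By \eqref{onestep}, $|P(\one_{A^c}u_n)-u_{n+1}|\le\vartheta b_nV$. Telescoping the quantities $\bE_\mu[u_{n-j}(X_j);\tau_A>j]$ and using \eqref{tv}, we get
\[
\big|\bP_\mu(\tau_A>n)-\bP'_{\mu'}(\tau_A>n)\big|\le\vartheta b_n+\vartheta\sum_{j<n}b_{n-1-j}\,\bE_\mu[V(X_j);\tau_A>j].
\]
By \eqref{lyap} and \eqref{bn}, the right-hand side is at most $\vartheta$ for each $n$, and its sum over $n$ is at most $\vartheta\,\bE_\mu\tau_A$.

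Fix $L$ so large that all these bounds $\vartheta$ are at most $e^{-1/T}\le\eps$. Theorem \ref{thm:main} for the truncated loss then gives the analogues of \eqref{main1}--\eqref{main3}.

Finally, $u=\sum_nu_n$ is the mean hitting time on the torus. It satisfies $\osc u\le e^{C/T}$ and $\int_Au\,d\mu'=1$. Hence $\mu'(A)\,\bE'_{\mu'}\tau_A=1+O(e^{C/T}|A|)$, which proves \eqref{small}.
\end{proof}

\end{document}
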